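\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\En}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{Band-limited Schr\"odinger equation with a white random potential:
Exact long-distance capacity under cross-phase modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the long-distance capacity of the random-potential model of
cross-phase modulation, in the version where the field is confined to a
sharply bounded sub-band and the potential is Gaussian and white in space
and time. Let $\Lambda$ be the length of the fiber in scattering lengths.
For an average power constraint, a fixed signal to noise ratio and any
bounded dispersion map, the capacity is $(1+o(1))\log^2\Lambda/(4\Lambda)$
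nats per Nyquist sample as $\Lambda\to\infty$. This rate is attained by
modulating the power of thermal light and detecting only its intensity, so
coherent transmission and detection gain nothing at leading order. The
upper bound holds for all codes. It comes from a coupling of two
realizations of the potential, which brings together two fields whose
smoothed intensities agree closely. The model omits self-phase modulation
and four-wave mixing.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{General}

A wave in a fluctuating medium soon forgets its phase. Its energy is
conserved, however, and slow modulations of intensity survive long after
the mean field has died away. They offer one way of communicating through
a long medium. It is much harder to say whether there is a better way. The
received speckle pattern has far more degrees of freedom than its smoothed
intensity, and its distribution depends upon the input through Green's
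functions of every order. Calculating the first few can show that a rate
is achievable, but it does not exclude a code that exploits the others.

In this paper we settle the question, to leading order at long distances,
for a model of optical communication. Instead of calculating the higher
Green's functions, we compare the outputs for two inputs directly.

\subsection{The long wavelength division multiplexed fiber}

In a wavelength division multiplexed fiber, the signals in the other
sub-bands perturb the refractive index seen by the sub-band of interest.
Mitra and Stark~\cite{MS} modeled this cross-phase modulation (XPM) by a
random potential in a Schr\"odinger equation. With signal power $P$, noise
power $N$, scattering rate $\eta$ and length $L$, their lower bound on the
spectral efficiency is
\begin{equation}
\log\left(1+\frac{Pe^{-\Lambda}}{N+P(1-e^{-\Lambda})}\right),
\qquad \Lambda=\eta L .
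\label{MSbound}
\end{equation}
They regarded its exponential decay with length as natural. Green,
Littlewood, Mitra and Wegener~\cite{GLMW} argued that the true decay is
slower. From the two-particle Green's function ${\cal G}^{II}$ they
estimated the rate of incoherent communication and found a power law. They
noted that this estimate is not a bound, and asked for an expression for
the capacity in terms of Green's functions.

Less is known from above. The general bound for dispersive fibers is
$\log(1+P/N)$~\cite{KYK}, and Secondini and Forestieri~\cite{SF} have
stressed that a decaying lower bound says little about capacity.
Kakavand~\cite{Kak} obtained an upper bound at high signal to noise ratio
after replacing the channel by independent phase noise on each sample.
Related split-step models have been analyzed at high power~\cite{SY}.
Mecozzi and Shtaif~\cite{Mec} showed that direct detection loses at most
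one bit per sample, which leaves open the regime where the whole capacity
is far below one bit. We know of no published upper bound for the
random-potential channel that tends to zero with length at fixed $P/N$.

The band limit can be imposed in two ways, both described in Sec.~IV\,B of
Ref.~\cite{GLMW}. We impose it on the field throughout the fiber.
Propagation is then unitary on the sub-band, and Eq.~(\ref{MSbound}) is
exactly the Gaussian bound. The estimate of Ref.~\cite{GLMW}, proportional
to $L^{-3/2}$, was computed after moving the band limit to the potential.
We do not treat that version.

Our result and the physics behind it are as follows. Projection on the
band has tails of size $1/t$, so a scattering event displaces energy by a
time $t$ with probability of order $1/t^2$. As a result, a slow intensity
modulation of frequency $\omega$ is damped by
$|{\cal G}^{II}(\omega)|\simeq e^{-|\omega|\Lambda}$. Speckle adds white
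noise to the intensity. A modulation of full depth, concentrated in a
bandwidth of about $1/\Lambda$, therefore has a signal to noise ratio of
about $\Lambda|{\cal G}^{II}(\omega)|^2$. This exceeds one up to
$\Omega=\log\Lambda/(2\Lambda)$, and suggests the rate
\begin{equation}
\frac12\int_{-\Omega}^{\Omega}
\log\left(\Lambda|{\cal G}^{II}(\omega)|^2\right)d\omega
\simeq\frac{\log^2\Lambda}{4\Lambda}.
\label{heur}
\end{equation}
We prove that, for bounded dispersion and fixed $P/N$, this is
asymptotically the capacity.

The main step is the upper bound. We take two fields whose smoothed
intensities agree closely, and propagate them through the last part of the
fiber with suitably correlated potentials. Their speckle patterns then
converge to one another. The receiver can thus learn little beyond the
smoothed intensity, and it remains to count the possible intensities.

Several ingredients are borrowed. Rotations of the driving Brownian motion
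were used by Kendall~\cite{Ken} to couple stochastic areas. The idea that
a few slow modes determine the rest goes back to Foias and
Prodi~\cite{FP}, and our iteration follows the pattern of
Nash~\cite{Nash}. Couplings have been used to bound the loss of
information in other channels~\cite{PW}. The final count is of the kind
made for analytic functions by Kolmogorov and Tikhomirov~\cite{KT}.

\section{The Model}

We measure time in Nyquist intervals and length in units of $1/\eta$.
Signals have period $n$, an odd integer that tends to infinity before any
other limit is taken. We assume $n\ge10\Lambda$. Time integrals run over
one period, and $|t|$ denotes distance from zero on this circle.

The sub-band ${\cal H}$ is spanned by $e^{2\pi i\nu t}$ with
$\nu\in\mathbb Z/n$ and $|\nu|<1/2$. Its inner product is
$\langle f,g\rangle=\int\bar fg$, and $\Pi$ is the projection on it. We
write $\hat f_\nu$ for orthonormal Fourier coefficients, and also use
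$\nu$ for the operator $(2\pi i)^{-1}\partial_t$. The field obeys the
Stratonovich equation
\begin{equation}
i\partial_zY=\beta(z)\nu^2Y+\Pi(VY),\qquad
\E\,V(z,t)V(z',t')=\delta(z-z')\delta(t-t'),
\label{pde}
\end{equation}
with $V$ real, centered and Gaussian. The dispersion map $\beta$ is any
measurable function with $|\beta|\le\theta$, where $\theta\ge1$ is fixed.
Up to a numerical factor, $\beta$ is the ratio of the scattering length to
the dispersion length. Both compensated and uncompensated links are
allowed.

Let $s(t)=\sin(\pi t)/(n\sin(\pi t/n))$ and $s_t=s(\cdot-t)$, so that
$f(t)=\langle s_t,f\rangle$ on ${\cal H}$. Let $\G$ be the set of the $2n$
integer and half-odd-integer times. On each of these two grids the $s_t$
form an orthonormal basis. Moreover, $\frac12\sum_{t\in\G}$ equals
$\int dt$ on trigonometric polynomials with frequencies in $(-2,2)$.
Applied to the covariance of $\Pi V\Pi$, this shows that
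Eq.~(\ref{pde}) is equivalent in law to the It\^o equation
\begin{equation}
dY=-\left(i\beta\nu^2+\tfrac12\right)Y\,dz
-\frac{i}{\sqrt2}\sum_{t\in\G}Y(t)\,s_t\,dB_t ,
\label{sde}
\end{equation}
with independent real Brownian motions $B_t$. Its propagator is unitary.

The input is $X=Y_0$ and the output is $R=Y_\Lambda+\sqrt N Z$, where $Z$
is a standard complex Gaussian vector in ${\cal H}$. By unitarity, it does
not matter where along the fiber this noise is added. Neither end knows
$V$. The capacity per sample, for independent frames of length $n$, is
\begin{equation}
C_n=\frac1n\sup\left\{I(X;R):\ \E\|X\|^2\le nP\right\}.
\end{equation}

\begin{theorem}\label{main}
Fix $\theta$ and let $\Lambda\to\infty$, with $|\beta|\le\theta$ and
$|\log(P/N)|=o(\log\Lambda)$. Then $\liminf_nC_n$ and $\limsup_nC_n$ are
both equal to
\[
(1+o(1))\,\frac{\log^2\Lambda}{4\Lambda},
\]
uniformly in $\beta$. This rate is attained by a transmitter that
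modulates only the power of Gaussian noise and a receiver that measures
only $|R(t)|^2$.
\end{theorem}

Below, $K$ denotes a constant that may change from line to line. It may
depend upon $\theta$ and upon the fixed parameters
$r,\epsilon,\kappa,\alpha$ introduced later. It never depends upon $n$,
$\Lambda$ or the input.

\section{Input Output Statistics}

Let $T_a=\Pi a\Pi$ for a function $a(t)$, and let $Q_t$ be the projection
on $s_t$. By It\^o's formula, the drift of $\langle Y,AY\rangle$ is
$\langle Y,({\cal L}A+i\beta[\nu^2,A])Y\rangle$, where
\begin{equation}
{\cal L}A=-\frac14\sum_{t\in\G}[Q_t,[Q_t,A]]=T_a-A,
\qquad a(t)=\langle s_t,As_t\rangle .
\label{gen}
\end{equation}
Convolution with $s^2$ multiplies $e^{2\pi i\omega t}$ by
$(1-|\omega|)_+$, and $T_{e^{2\pi i\omega t}}$ vanishes for
$|\omega|\ge1$. Hence
\begin{equation}
{\cal L}\,T_{e^{2\pi i\omega t}}=-|\omega|\,T_{e^{2\pi i\omega t}} .
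\label{cauchy}
\end{equation}

\subsection{The two-particle Green's function}

Define ${\cal G}^{II}(\omega)=\int\E|Y_\Lambda(t)|^2e^{-2\pi i\omega t}dt$
for the input $s_0$. Since $T_a=\int a(t)Q_t\,dt$, an input with
covariance $T_a$ gives a mean output intensity whose Fourier coefficients
are those of $a$ multiplied by ${\cal G}^{II}$.

\begin{lemma}\label{green}
For $|\omega|\le1/(4\theta)$,
$|{\cal G}^{II}(\omega)|
=(1-|\omega|)\exp[-|\omega|\Lambda+O(\theta^2\omega^2\Lambda)]$.
\end{lemma}

\begin{proof}
The vector $v_\nu=\E\,\hat Y_{\nu+\omega}\overline{\hat Y_\nu}$ has
$n(1-|\omega|)$ components. They are initially $1/n$, and their final sum
is ${\cal G}^{II}$. Let $v^\parallel$ be the projection of $v$ on constant
vectors and $v^\perp=v-v^\parallel$. Then
\[
\partial_zv=-|\omega|v^\parallel-v^\perp-i\beta\omega(2\nu+\omega)v .
\]
The factor $2\nu+\omega$ has mean zero and modulus at most one. With
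$\chi=\|v^\perp\|/\|v^\parallel\|$, it follows that
\[
\left|\partial_z\log\|v^\parallel\|+|\omega|\right|\le\theta|\omega|\chi,
\qquad
\partial_z\chi\le-(1-|\omega|)\chi+\theta|\omega|(1+\chi^2).
\]
The second inequality keeps $\chi\le2\theta|\omega|$, and the first then
gives the result.
\end{proof}

\begin{lemma}\label{var}
If $X$ is circular Gaussian with covariance at most $2P$, then
${\rm Var}\,\langle R,AR\rangle\le K(P+N)^2\|A\|_{HS}^2$ for every
operator $A$, where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
We may take $A$ Hermitian. Given the potential, $Y_z$ is Gaussian with
covariance $\varrho_z\le2P$. The conditional variance is thus at most
$(2P+N)^2\|A\|^2_{HS}$. For the conditional mean, let
$\partial_zA_z=-{\cal L}A_z-i\beta[\nu^2,A_z]$ with $A_\Lambda=A$. Then
${\rm tr}(A_z\varrho_z)$ is a martingale. As $[Q_t,A_z]$ has rank at most
two, its quadratic variation grows at the rate
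\[
\tfrac12\sum_t|{\rm tr}([Q_t,A_z]\varrho_z)|^2
\le4P^2\sum_t\|[Q_t,A_z]\|_{HS}^2=8P^2\,\partial_z\|A_z\|^2_{HS}.
\]
Integration over $z$ completes the proof.
\end{proof}

\subsection{Self-averaging for arbitrary inputs}

Equation~(\ref{cauchy}) suggests smoothing the intensity with the Poisson
kernel
\begin{equation}
p_y(t)=\frac1n\sum_{\omega\in\mathbb Z/n}e^{-y|\omega|+2\pi i\omega t}
=\sum_{j\in\mathbb Z}\frac{2y}{y^2+4\pi^2(t+jn)^2}.
\end{equation}
At a reference time $t_0$, put $w=p_y(\cdot-t_0)$ and
\begin{equation}
u_y(f)=\int w|f|^2,\qquad
b_y(f)=\sum_\pm|\langle\phi_\pm,f\rangle|^2,\qquad
\gamma_y(f)=u_y(f)+y\,b_y(f),
\end{equation}
where $\phi_\pm=e^{-y(1/2\mp\nu)}s_{t_0}$. Thus $u_y$ is the local
intensity and $b_y$ is the part of it near the band edges. All three are
functions of $t_0$, and $\int u_y(f)\,dt_0=\|f\|^2$. Their elementary
properties are collected in the Appendix. We call
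$\bar u_z=p_z*|X|^2$ the profile of the input.

Fix $z_*$ and $y_*\ge1$, and let the width shrink along the fiber as
$y=y_*+z_*-z$. Then $\partial_zT_w+{\cal L}T_w=0$ by
Eq.~(\ref{cauchy}). Dispersion contributes $\beta J_w$, where
\[
J_w=i[\nu^2,T_w]=(\nu T_{\partial_tw}+T_{\partial_tw}\nu)/2\pi .
\]
Since $s_t$ is real and $\nu s_t$ is imaginary,
$\langle s_t,J_ws_t\rangle=0$, and so ${\cal L}J_w=-J_w$. We can therefore
cancel this contribution by using
\[
A_z=T_w+\tilde\beta J_w,\qquad
\tilde\beta(z)=\int_z^\Lambda e^{z-z'}\beta(z')\,dz' .
\]
As $\partial_z\tilde\beta=\tilde\beta-\beta$, It\^o's formula gives
\begin{equation}
d\langle Y,A_zY\rangle=\langle Y,{\cal R}Y\rangle\,dz
+\sqrt2\sum_{t\in\G}\im\big(\overline{\Gamma Y(t)}\,Y(t)\big)\,dB_t ,
\label{obs}
\end{equation}
where ${\cal R}=-\tilde\beta J_{\partial_yw}+i\beta\tilde\beta[\nu^2,J_w]$
and $\Gamma f=A_zf-wf$. The Appendix shows that
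\begin{equation}
y|\langle f,J_wg\rangle|+y^2|\langle f,{\cal R}g\rangle|
\le K\sqrt{u_y(f)u_y(g)},\qquad
|\Gamma f(t)|^2\le K\,w(t)\,\gamma_y(f)/y^2 .
\label{obsbounds}
\end{equation}

\begin{lemma}\label{self}
Let $X$ be any fixed input, $\Lambda/2\le z\le\Lambda$,
$1\le y\le\Lambda$ and $r\ge2$. With $\|\xi\|_r=(\E|\xi|^r)^{1/r}$, we have
at every $t_0$
\[
\|u_y(Y_z)-\bar u_{z+y}\|_r\le K\bar u_z/\sqrt y,\qquad
\|\gamma_y(Y_z)\|_r+\big\||Y_z(t_0)|^2\big\|_r\le K\bar u_z .
\]
\end{lemma}

\begin{proof}
Call the given values $z_*,y_*$. Let $y(z)$ be as above, and let
$M=\sup_{z\le z_*}\|u_{y(z)}(Y_z)\|_r$, which is finite. For
$\phi=\phi_\pm$ of width $y(z)$, Duhamel's formula reads
\[
\langle\phi,Y_z\rangle=e^{-z/2}\langle\phi^0,X\rangle
-\frac i{\sqrt2}\int_0^ze^{-(z-z')/2}
\sum_t\overline{\phi^{z'}(t)}\,Y_{z'}(t)\,dB_t ,
\]
where $\phi^{z'}=\exp(i\nu^2\int_{z'}^z\beta)\phi$. By
Eqs.~(\ref{A1})--(\ref{A3}),
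\[
|\phi^{z'}(t)|^2\le K(1+z-z')^{13}\,p_{y(z')}(t-t_0)/y(z),\qquad
|\langle\phi^0,X\rangle|^2\le K(1+z)^{13}M .
\]
The Burkholder--Davis--Gundy (BDG) and Minkowski inequalities give
\begin{equation}
\|\gamma_{y(z)}(Y_z)\|_r\le K\big(1+y(z)e^{-z/2}\big)M .
\label{edge}
\end{equation}
The martingale in Eq.~(\ref{obs}) has quadratic variation at most
$K\int y^{-2}\gamma_yu_y\,dz$. The $L^{r/2}$ norm of this integral is at
most $KM^2/y_*$. The drift and the terms containing $J_w$ have $L^r$ norm
at most $KM/y_*$. A second use of BDG gives, for all $z\le z_*$,
\[
\|u_{y(z)}(Y_z)-\bar u_{z_*+y_*}\|_r\le KM/\sqrt{y_*}.
\]
If $y_*$ is at least a suitable constant $y_0$, this forces
$M\le2\bar u_{z_*+y_*}\le6\bar u_{z_*}$. Together with Eq.~(\ref{edge}),
it proves the bounds on $u_y$ and $\gamma_y$. The remaining statements
follow because $|Y(t_0)|^2$ and $\gamma_y(Y)$, for $y\le y_0$, are at most
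$Ku_{y_0}(Y)$.
\end{proof}

\section{Synchronization of Two Fields}

Fix $0<\kappa\le1/4$ and $0<\alpha\le1/10$. Put $y_1=\kappa\Lambda$ and
$h=\Lambda-2y_1$. Let $(X,Y_h)$ and $(X',Y'_h)$ each have the law of a
nonzero random input together with its field at $z=h$. The two pairs may
be correlated in any way. Write $\bar u$ and $\bar u'$ for their profiles
at $h$, let $\En=\E\|X\|^2<\infty$, and define
\[
{\cal I}(y)=\E\int\frac{(u_y(Y_h)-u_y(Y'_h))^2}{\bar u}\,dt_0 .
\]

\begin{theorem}\label{sync}
Suppose that $|\bar u'/\bar u-1|\le\Lambda^{-1/2}$ everywhere, almost
surely, and that ${\cal I}(y_1)\le\Lambda^{-1-\alpha}\En$. If
$\Lambda\ge\Lambda_0(\theta,\kappa,\alpha)$, the two fields can be
continued to $z=\Lambda$ so that
\[
\E\|Y_\Lambda-Y'_\Lambda\|^2\le\Lambda^{-1-\alpha/2}\En .
\]
Given both initial pairs, each continuation has the law prescribed by
Eq.~(\ref{sde}).
\end{theorem}

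The proof occupies this section. We use a coupling strength
$\lambda=\Lambda^{-3/5}$, a window $\ell=\Lambda^{1/10}$ and a delay
$\tau=\log^2\Lambda$. Put $\delta=Y-Y'$ and $m(z)=\E\|\delta_z\|^2$. Then
$m\le6\En$, and we set $m=6\En$ for $z<h$.

Call a non-negative variable $\xi$ attached to $t_0$ \emph{tame} if
$\E[\bar u(t_0)\xi^r]\le K\,\E\bar u(t_0)$ for each $r$. Sums and products
of tame variables are tame. Lemma~\ref{self}, applied given $X$ or given
$X'$, shows that $\gamma_y(f)/\bar u$ is tame for $f=Y_z$, $Y'_z$ and
$\delta_z$. We write $F_1\lesssim F_2$ if
$F_1\le K(\Lambda^\epsilon F_2+\Lambda^{-1/\epsilon}\En)$ for each
$\epsilon>0$. If $\xi$ and $\xi'$ are tame, Markov's inequality gives
\begin{equation}
\E\int\xi'\bar u\,1_{\{\xi>\Lambda^\epsilon\}}\,dt_0\lesssim0,
\qquad\hbox{and hence}\qquad
\E\int\xi\xi'\bar u\,dt_0\lesssim\E\int\xi'\bar u\,dt_0 .
\label{tame}
\end{equation}
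We use this repeatedly to discard tame factors.

\subsection{The coupling}

A common potential would conserve $\|\delta\|$. We therefore give $Y'$ a
slightly rotated potential. Write $a\cdot b=\re\bar ab$, and for
$t,t'\in\G$ let
\[
q_t=|Y(t)|^2+|Y'(t)|^2+\bar u(t),\quad
\rho_t=\frac{\max\{0,-Y(t)\cdot Y'(t)\}}{q_t},\quad
v_{tt'}=Y'(t)\cdot Y(t')-Y'(t')\cdot Y(t).
\]
Define an antisymmetric matrix and a diagonal matrix by
\[
\Theta_{tt'}=\lambda\,\frac{s(t-t')\,v_{tt'}}{q_t+q_{t'}}\,
1_{\{|t-t'|\le2\Lambda\}},\qquad \Xi_{tt}=1-\lambda\rho_t^2 .
\]
Take independent families of Brownian motions $B,\tilde B$, independent of
the initial pairs. Drive $Y$ by $B$, and drive $Y'$ by
\begin{equation}
dB'=\Xi e^\Theta dB+\sqrt{1-\Xi^2}\,d\tilde B .
\end{equation}
The coefficients are locally Lipschitz. By L\'evy's theorem $B'$ is a
standard Brownian motion in the joint filtration. Both energies are
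conserved, so the system has a global solution with the required marginal
laws.

Let $G_{tt'}=s(t-t')\,Y'(t)\cdot Y(t')$ and write
$A:G=\sum A_{tt'}G_{tt'}$. By It\^o's formula, the drift of $\|\delta\|^2$
is $-(\Xi e^\Theta-1):G$. Now
\[
\Xi e^\Theta-1=\Theta+(\Xi-1)+(\Xi-1)\Psi_1\Theta+\Theta\Psi_2\Theta ,
\]
with $\|\Psi_1\|,\|\Psi_2\|\le1$, because $\Theta$ has imaginary spectrum.
The first two terms, paired with $G$, give at least $\lambda{\cal D}/2$,
where
\begin{equation}
{\cal D}=\sum_{|t-t'|\le2\Lambda}\frac{s(t-t')^2v_{tt'}^2}{q_t+q_{t'}}
+\sum_t\rho_t^3q_t .
\end{equation}
For the other two, note that
$G_{tt'}=\re\langle Y'(t)s_t,Y(t')s_{t'}\rangle$ and
$\|\sum c_ts_t\|^2\le2\sum|c_t|^2$. The Cauchy--Schwarz inequality gives
\[
|(A_1\Psi A_2):G|^2\le4\|\Psi\|^2
\sum_{t,t'}q_t(A_1)_{tt'}^2\sum_{t,t'}q_{t'}(A_2)_{tt'}^2 .
\]
These two terms are therefore at most $K\lambda^2{\cal D}$ in modulus.
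For large $\Lambda$,
\begin{equation}
\partial_zm\le-\tfrac14\lambda\,\E{\cal D}.
\label{diss}
\end{equation}
In particular, $m$ is non-increasing.

The difference $\delta$ solves Eq.~(\ref{sde}) with the extra term
$\frac i{\sqrt2}\sum_tY'(t)s_t(dB'_t-dB_t)$. To bound this term, observe
that $|\Theta_{tt'}|\le\lambda|s(t-t')|$, so
$\|e^\Theta-1\|\le K\lambda\log\Lambda$. The covariance of
$dB'-e^\Theta dB$ is $2(1-\Xi)dz$, and $|Y'(t)|\le|\delta(t)|$ wherever
$\rho_t>0$. For adapted complex $c_t$, the quadratic variation of
$\sum c_tY'(t)(dB'_t-dB_t)$ thus grows at a rate of at most
\begin{equation}
K\sum_t|c_t|^2\left(\lambda|\delta(t)|^2
+\lambda^2\log^2\!\Lambda\,|Y'(t)|^2\right).
\label{extra}
\end{equation}

The quantity $v_{tt'}$ vanishes when $\delta$ is a real multiple of $Y$ or
a complex multiple of $\bar Y$. The next two subsections bound these
components of $\delta$ by other means.

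\subsection{The phase-conjugate overlap}

Take $w=p_\ell(\cdot-t_0)$ and write $\{f,g\}=\int wfg$. We show that, for
$z\ge h+\tau$,
\begin{equation}
\frac{\ell^{1/4}|\{Y_z,Y_z\}|}{\bar u}\ \hbox{ is tame},\qquad
\E\int\frac{|\{Y_z,\delta_z\}|^2}{\bar u}\,dt_0
\lesssim\frac{m(z-\tau)}{\sqrt\ell}+\lambda^2\En .
\label{conj}
\end{equation}

Let $f$ solve Eq.~(\ref{sde}) on $[z-\tau,z]$ with the same $B$ as $Y$.
Define an even filter $\psi_{z'}(\nu)$, for $|\nu|\le1$, by
\begin{equation}
\partial_{z'}\psi=(1+2i\beta\nu^2)\psi+\psi^{\rm av},\qquad\psi_z=1,
\label{psi}
\end{equation}
where $\psi^{\rm av}$ is the average over the $n$ frequencies of the band.
Since $\partial_{z'}(|\psi|^2)^{\rm av}\ge2(|\psi|^2)^{\rm av}$, we have
$|\psi^{\rm av}_{z'}|\le e^{-(z-z')}$. Duhamel's formula then gives
$\|\psi_{z'}\|_{C^6}\le Ke^{-(z-z')/2}$. We apply It\^o's formula to
$\{\psi Y,f\}$. In the next two paragraphs we suppress the factors
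$\|\psi\|_{C^6}$ in the bounds.

The drift is
\[
\{(\partial_{z'}\psi-\psi)Y,f\}
-i\beta\{\nu^2\psi Y,f\}-i\beta\{\psi Y,\nu^2f\}
-\int Y(t)f(t)\{\psi s_t,s_t\}\,dt .
\]
Integration by parts moves $\nu^2$ from $f$ to $\psi Y$, with an error of
at most $K\ell^{-1}\sqrt{u_\ell(Y)u_\ell(f)}$. Next,
$\int s\,\psi s=\psi^{\rm av}$ and $|s\,\psi s|\le Kp_1$, so
\[
|\{\psi s_t,s_t\}-\psi^{\rm av}w(t)|
\le K\int|w(t+t')-w(t)|\,p_1(t')\,dt'\le K\ell^{-1/2}w(t).
\]
The last step uses $|\partial_tw|\le Kw/\ell$ for $|t'|\le\sqrt\ell$, and
$p_1\le K\ell^{-1/2}p_{\sqrt\ell}$ elsewhere. By Eq.~(\ref{psi}) the main
terms cancel. The drift is thus at most
$K\ell^{-1/2}\sqrt{u_\ell(Y)u_\ell(f)}$ in modulus.

The quadratic variation grows at the rate $\int|Yg_1+fg_2|^2$, where
$g_1=\psi\Pi(wf)$ and $g_2=\Pi(w\psi Y)$. Equation~(\ref{A3}) gives
$|\Pi(wf)|^2\le Kw\,(w|f|^2+u_\ell(f)/\ell)$. With Eq.~(\ref{A2}) we obtain
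\[
|g_1(t)|^2\le Kw(t)\left[\int_{\mathbb R}
\frac{(w|f|^2)(t-t')}{(1+|t'|)^4}\,dt'+\frac{u_\ell(f)}\ell\right],\qquad
|g_2(t)|^2\le Kw(t)\,\sigma ,
\]
where $\sigma=\sup w|Y|^2+u_\ell(Y)/\ell$. The rate is therefore at most
$K\sigma u_\ell(f)$. Equation~(\ref{A2}) also gives
$\sup w|Y|^2\le K(\int w^2|Y|^4)^{1/2}$. By Eq.~(\ref{A1}),
$w\bar u\le K\bar u(t_0)/\ell$, and so
$\int w^2\bar u^2\le K\bar u(t_0)^2/\ell$. Lemma~\ref{self} and Minkowski's
inequality now show that $\sqrt\ell\,\sigma/\bar u$ has bounded moments
given $X$, and is therefore tame.

Taking $f=Y$ and using BDG given $X$ proves the first part of
Eq.~(\ref{conj}). For the second, start $f$ from $\delta_{z-\tau}$. Then
$Y-f$ is again a field of the channel with input $X'$, so
$u_\ell(f)/\bar u$ is tame. Also $\E\|f\|^2=m(z-\tau)$. It\^o's isometry
and Eq.~(\ref{tame}) give
\[
\E\int\frac{|\{Y_z,f_z\}|^2}{\bar u}\,dt_0\lesssim\frac{m(z-\tau)}{\sqrt\ell}.
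\]
It remains to replace $f$ by $\delta$. By Eq.~(\ref{extra}), the extra
term in the equation for $\delta$ has mean square at most $e_0\,dz$, where
$e_0=K(\lambda m(z-\tau)+\lambda^2\En\log^2\Lambda)$. By It\^o's formula,
$e=\E\|\delta-f\|^2$ satisfies $\partial_{z'}e\le2\sqrt{ee_0}+e_0$. Hence
$e\le K\tau^2e_0$. Since
$|\{Y,\delta-f\}|^2\le u_\ell(Y)u_\ell(\delta-f)$, Eq.~(\ref{conj})
follows.

\subsection{The intensity difference}

Let $D=u_\ell(Y_z)-u_\ell(Y'_z)$. We show that, for $z\ge h+\tau$,
\begin{equation}
\E\int\frac{D^2}{\bar u}\,dt_0\lesssim{\cal I}(\ell+z-h)+\lambda^2\En
+\int_h^z\frac{m(z'-\tau)}{(\ell+z-z')^2}\,dz' .
\label{slow}
\end{equation}

First we check that $\delta$ does not accumulate at the band edges. We
have $|\hat s_{t,\nu}|^2=1/n$ for every $t$ and $\nu$. Equations
(\ref{sde}) and (\ref{extra}) therefore give
\[
\partial_z\E|\hat\delta_\nu|^2\le-\E|\hat\delta_\nu|^2
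+K(m+\lambda^2\En\log^2\Lambda)/n .
\]
Integrate this over a length $\tau$ and sum it against the weights
$ye^{-2y(1/2\mp\nu)}$, whose total is at most $n$. The initial values
contribute at most $Kye^{-\tau}\En$. By Parseval's identity,
\begin{equation}
\E\int\gamma_y(\delta_{z'})\,dt_0\lesssim m(z'-\tau)+\lambda^2\En .
\label{flat}
\end{equation}
For $z'<h+\tau$ the same bound holds by tameness.

Now subtract Eq.~(\ref{obs}) for $Y'$ from that for $Y$, with
$y=\ell+z-z'$. By Eqs.~(\ref{obsbounds}) and (\ref{extra}), the quadratic
variation of the difference grows at a rate of at most
\[
\frac K{y^2}\left[\big(\gamma_y(Y)+\gamma_y(Y')\big)\gamma_y(\delta)
+\lambda^2\log^2\!\Lambda\,\gamma_y(Y')^2\right].
\]
The weight $1/\bar u$ is known at $z'=h$. It\^o's isometry, with
Eqs.~(\ref{tame}) and (\ref{flat}), thus bounds the contribution of the
martingale by the last two terms of Eq.~(\ref{slow}). The drift is at most
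$Ky^{-2}[(u_y(Y)+u_y(Y'))u_y(\delta)]^{1/2}$, and obeys the same bound by
Cauchy--Schwarz. The terms containing $J_w$ at the two ends contribute
$\lesssim m(z)/\ell^2$ and $\lesssim\En/(\ell+z-h)^2$. These are dominated
by the parts of the integral over $[z-1,z]$ and $[h,h+1]$. The initial
intensities give ${\cal I}$, and Eq.~(\ref{slow}) is proved.

We also need
\begin{equation}
{\cal I}(y)\le K\En/y\quad(1\le y\le\Lambda),\qquad
{\cal I}(y)\le3\Lambda^{-1-\alpha}\En\quad(y_1\le y\le\Lambda).
\label{init}
\end{equation}
The first bound follows from Lemma~\ref{self} and the hypothesis on
$\bar u'/\bar u$, which is preserved by smoothing. For the second, put
$p=p_{y-y_1}$, so that $u_y=p*u_{y_1}$. For any real $g$,
$(p*g)^2\le(p*\bar u)\,p*(g^2/\bar u)$, and $p*\bar u\le3\bar u$. Hence
${\cal I}(y)\le3{\cal I}(y_1)$.

\subsection{The remaining components}

Put $F=\{Y_z,\delta_z\}$. We show that, for $z\ge h+\tau$,
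\begin{equation}
m(z)\lesssim\ell\,\E{\cal D}+\E\int\frac{D^2+|F|^2}{\bar u}\,dt_0 .
\label{nash}
\end{equation}

Fix $t_0$ and $\epsilon<1/100$. Write $d=u_\ell(\delta)$ and
$U=\bar u_z(t_0)$, which is comparable with $\bar u(t_0)$. Call $t\in\G$
near if $|t-t_0|\le\Lambda$, and far otherwise. By Eq.~(\ref{tame}), in
estimating $m=\E\int d\,dt_0$ we may assume the following, with errors
that are uniform as $\Lambda\to\infty$:
\begin{enumerate}
\item[(i)] $u_\ell(Y)$ and $u_\ell(Y')$ are $(1+o(1))U$;
\item[(ii)] $b_\ell(Y)$, $\{Y,Y\}$ and $\sum_{\rm far}w|Y|^2$ are $o(U)$;
\item[(iii)] $q_t\le\Lambda^\epsilon U$ at every near time.
\end{enumerate}
These follow from Lemma~\ref{self} and Eq.~(\ref{conj}). For the far sum
we use $w\le K(\ell/\Lambda)p_\Lambda(\cdot-t_0)$ at far times. For (iii)
we use a union bound.

Consider $W=\sum w(j)w(k)v_{jk}^2$, with $j$ an integer and $k$ half an
odd integer. We have $v_{jk}=\re\xi$, where
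$\xi=\overline{Y(j)}\delta(k)-Y(k)\overline{\delta(j)}$. Thus
$2v_{jk}^2=|\xi|^2+\re\xi^2$. On expanding, $W$ becomes a combination of
products of sums over single grids. By Eq.~(\ref{A4}) and (ii), the sums
that involve $Y$ may be replaced by integrals, and the two sums of
$w|\delta|^2$ add up to $(2+o(1))d$. With $g=\int w\bar Y\delta$, the
result is
\begin{equation}
W=Ud-\re(g^2)-|F|^2+o(Ud),\qquad 2\re g=D+d .
\label{W}
\end{equation}

Suppose first that $d\le3U$. Since $D=o(U)$,
\[
\re(g^2)\le(D+d)^2/4\le D^2/4+(3/4+o(1))Ud .
\]
The pairs in $W$ that contain a far time contribute at most
$KU\sum_{\rm far}w|\delta|^2+o(Ud)$. Using (iii) for the other pairs, we
get
\begin{equation}
d\le K\Lambda^\epsilon\sum_{j,k\ \rm near}
\frac{w(j)w(k)v_{jk}^2}{q_j+q_k}
+K\sum_{\rm far}w|\delta|^2+K\frac{D^2+|F|^2}U .
\label{caseone}
\end{equation}

Suppose instead that $d>3U$. Then
$\int w\,Y\cdot Y'\le-(1/2-o(1))U$ by (i). Equation~(\ref{A4}) gives
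$\sum_\G w\rho q\ge U/2$. Since $\sum_\G wq\le KU$ and $d\le5U$,
H\"older's inequality yields
\begin{equation}
d\le K\sum_{t\in\G}w(t)\rho_t^3q_t .
\label{casetwo}
\end{equation}

Add the right-hand sides of Eqs.~(\ref{caseone}) and (\ref{casetwo}) and
integrate over $t_0$. For $j$ and $k$ on different grids,
\[
\int w(j)w(k)\,dt_0=p_{2\ell}(j-k)\le K\ell\,s(j-k)^2 .
\]
The sums containing $v$ and $\rho$ therefore integrate to at most
$K\Lambda^\epsilon\ell{\cal D}$. The far sum integrates to at most
$K(\ell/\Lambda)\|\delta\|^2$, which is absorbed on the left. This proves
Eq.~(\ref{nash}).

\subsection{Iteration}

Let $S=\Lambda^{4/5}$ and $z\ge h+3S$. By Eq.~(\ref{diss}), at some point
of $[z-S,z]$ we have $\E{\cal D}\le4m(z-S)/(\lambda S)$. Apply
Eqs.~(\ref{nash}), (\ref{conj}) and (\ref{slow}) at that point. Here
$\ell/(\lambda S)=\Lambda^{-1/10}$, and the part of the integral with
$z'\ge z-2S$ is at most $m(z-3S)/\ell$. Since $m$ is non-increasing,
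\begin{equation}
m(z)\lesssim\Lambda^{-1/20}m(z-3S)+\Lambda^{-6/5}\En
+\sup_{z-S-h\le y\le\Lambda}{\cal I}(y)
+\int_h^{z-2S}\frac{m(z'-\tau)}{(z-S-z')^2}\,dz' .
\label{rec}
\end{equation}
The last three terms are at most $K\En/S$. Sixteen iterations give
$m(z)\lesssim\En/S$ for $z\ge h+48S$.

Now let $z\ge h+y_1+S$. The bound just obtained makes the integral in
Eq.~(\ref{rec})
\[
\lesssim S\En/y_1^2+\En/S^2\lesssim\Lambda^{-6/5}\En .
\]
The supremum is at most $3\Lambda^{-1-\alpha}\En$ by Eq.~(\ref{init}).
Twenty-four iterations ending at $z=\Lambda$ fit into this range, and give
$m(\Lambda)\lesssim\Lambda^{-1-\alpha}\En$. This proves
Theorem~\ref{sync}. \hfill$\square$

\section{Information Theory}

We now prove Theorem~\ref{main}, using standard properties of
entropy~\cite{CT}.

\subsection{Incoherent communication}

Divide the frame into an odd number $n_s$ of equal slots, with
$n_s/n\to2\Omega$ and $\Omega=\log\Lambda/(2\Lambda)$. Let the data
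$\xi_j$ be independent and uniform on $[-1,1]$, and put $a(t)=P(1+\xi_j)$
in slot $j$. Given the data, transmit a circular Gaussian field with
covariance $T_a$. This is white noise modulated by $\sqrt a$ and then
filtered. It satisfies $\E\|X\|^2=nP$.

At each of the $n_s$ frequencies $|\omega|<n_s/(2n)$, the receiver forms
$n^{-1/2}\int|R(t)|^2e^{-2\pi i\omega t}dt$. Given the data, the variance
of this statistic is at most $K(P+N)^2$ by Lemma~\ref{var}. Up to a known
constant, its mean is
\[
P\sqrt{n/n_s}\;{\cal G}^{II}(\omega)\,\sigma_\omega\,\hat\xi_\omega .
\]
Here $\hat\xi$ is the unitary discrete Fourier transform of the data, and
the form factor of a slot satisfies $|\sigma_\omega|\ge2/\pi$. By
Lemma~\ref{green}, the receiver can estimate $\hat\xi_\omega$ with mean
square error at most
$e_\omega=K\Omega(1+N/P)^2e^{2|\omega|\Lambda}$.

The Gaussian bound on the entropy of the errors gives
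$I(\xi;|R|^2)\ge n_s\log2-\frac12\sum_\omega\log(2\pi e\,e_\omega)$.
Consequently,
\begin{equation}
\liminf_n\frac{I(\xi;|R|^2)}n
\ge\Omega\log\frac{P^2}{K\Omega(P+N)^2}-\Omega^2\Lambda
=(1-o(1))\frac{\log^2\Lambda}{4\Lambda}.
\end{equation}
Since $I(X;R)\ge I(\xi;|R|^2)$, this proves the lower bound and the last
sentence of Theorem~\ref{main}.

\subsection{Counting the profiles}

Let $X$ be any admissible input. Replace the values with $\|X\|<1$ by a
fixed unit vector. Conditioning on this event shows that the mutual
information falls by at most $\log2+1/N$. We may therefore assume
$\|X\|\ge1$ and $\En\le nP+1$. We construct a short description ${\cal M}$
of $(X,Y_h)$, such that two pairs with the same description can be
synchronized.

The first part of ${\cal M}$ describes $g=\log\bar u$. Each term of the
Poisson kernel has the form
\begin{equation}
\frac{2h}{h^2+4\pi^2t^2}=\frac1{h+2\pi it}+\frac1{h-2\pi it},
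\label{poles}
\end{equation}
which has positive real part for $|\im t|<h/2\pi$. Thus $g$ is analytic in
this strip, with $|\im g|<\pi/2$. Write
$g=\sum g_\omega e^{2\pi i\omega t}$. Parseval's identity for $\im g$, on
lines approaching the edge of the strip, gives
\begin{equation}
\sum_\omega|g_\omega|^2\sinh^2(\omega h)\le\pi^2/4 .
\label{ellipsoid}
\end{equation}
This holds however unevenly the input distributes its power.

Among all the possible functions $g-g_0$, choose a maximal set separated
by $6\Lambda^{-1/2}$ in root mean square. Define $\Omega_1$ by
$\sinh(\Omega_1h)=\sqrt\Lambda$. Truncation to $|\omega|\le\Omega_1$
changes each function by at most $(\pi/2)\Lambda^{-1/2}$. The balls of
radius $\Lambda^{-1/2}$ about the truncations are therefore disjoint. They
lie in the truncated ellipsoid~(\ref{ellipsoid}) dilated by two. By
comparing volumes, the logarithm of the size of the set is at most
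\begin{equation}
\sum_{0<|\omega|\le\Omega_1}\log\frac{\pi\sqrt\Lambda}{\sinh(|\omega|h)}
\le2n\int_0^{\Omega_1}\log\frac{\pi\sqrt\Lambda}{\sinh(\omega h)}\,d\omega
=\frac{n}{4h}\left(\log^2\Lambda+O(\log\Lambda)\right).
\end{equation}
Record the nearest element of the set, and record $g_0$ to precision
$\Lambda^{-1/2}$. Since $|g_0-\log\|X\|^2|\le K\log n$, the latter has
entropy $o(n)$. Let $\tilde g$ be the resulting approximation to $g$.

The second part of ${\cal M}$ describes the two residuals
\[
\chi_1=g-\tilde g,\qquad \chi_2=u_{y_1}(Y_h)/\bar u_{h+y_1}-1 .
\]
The mean square of $\chi_1$ over the frame is at most $K/\Lambda$. By
Lemma~\ref{self}, $\E[\chi_2(t)^2|X]\le K/\Lambda$.

Cut the frame into equal arcs of length between $y_1/200$ and $y_1/100$.
Consider the complex disc of radius $y_1/20$ about the midpoint $t_*$ of
an arc. Let $u$ be the smoothing of a non-negative function by $p_y$, with
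$y\ge y_1$. Equation~(\ref{poles}) shows that
$u(t_*)/K\le\re u\le|u|\le Ku(t_*)$ on the disc. Hence
$|\chi_1-\chi_1(t_*)|\le K$ and $|\chi_2|\le K(1+|\chi_2(t_*)|)$ there. On
the arc itself, the Taylor polynomials of degree
$k=\lceil\log\Lambda\rceil$ have errors smaller than these bounds by a
factor $K10^{-k}\le K\Lambda^{-2}$.

On each arc, expand $\chi_1$ and $\chi_2$ in Legendre polynomials,
orthonormal for the uniform probability measure. Record the coefficients
of degree at most $k$, rounded to multiples of
$\zeta=\Lambda^{-1/2-\alpha}$. The Legendre projection has norm at most
$(k+1)^2$ in the supremum norm. Thus ${\cal M}$ determines
\begin{equation}
\chi_1\ \hbox{ to within }Kk^2\zeta,\qquad
\chi_2\ \hbox{ to within }Kk^2\zeta\,(1+|\chi_2(t_*)|).
\label{precision}
\end{equation}

This second part consists of at most $400(k+1)n/y_1$ integers. By Bessel's
inequality their average second moment is at most $K\Lambda^{2\alpha}$. An
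integer variable with second moment $v$ has entropy at most
$\frac12\log[2\pi e(v+1/12)]$. By concavity, the average entropy is at
most $\alpha\log\Lambda+K$. Altogether,
\begin{equation}
\limsup_n\frac{H({\cal M})}n\le\frac{\log^2\Lambda}\Lambda
\left[\frac1{4(1-2\kappa)}+\frac{400\alpha}\kappa+o(1)\right],
\label{HM}
\end{equation}
uniformly over admissible inputs.

\subsection{Coherent communication}

Write ${\cal V}=(X,Y_h)$, and let ${\cal V}'=(X',Y'_h)$ be a conditionally
independent copy given ${\cal M}$. By Eq.~(\ref{precision}),
$|\bar u'/\bar u-1|\le Kk^2\zeta$ everywhere. The same then holds for the
profiles at $h+y_1$, and so
\[
|u_{y_1}(Y_h)-u_{y_1}(Y'_h)|
\le Kk^2\zeta\,\bar u\,\big(1+|\chi_2(t_*)|+|\chi'_2(t_*)|\big).
\]
It follows that ${\cal I}(y_1)\le Kk^4\zeta^2\En$. Both hypotheses of
Theorem~\ref{sync} hold for large $\Lambda$.

The chain rule gives $I(X;R)\le H({\cal M})+I({\cal V};R|{\cal M})$. The
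law of $R$ given ${\cal M}$ is the conditional average of the output laws
for ${\cal V}'$. Two Gaussians of covariance $N$ with means $f,f'$ have
relative entropy $\|f-f'\|^2/N$. Using the convexity of relative entropy
twice, the second time with the coupling of Theorem~\ref{sync}, we find
\[
I({\cal V};R|{\cal M})
\le\E\,{\rm KL}\big(P_{R|{\cal V}}\,\|\,P_{R|{\cal V}'}\big)
\le\frac{\E\|Y_\Lambda-Y'_\Lambda\|^2}N
\le\frac{nP+1}N\,\Lambda^{-1-\alpha/2}.
\]
As $P/N=\Lambda^{o(1)}$, this contributes $o(1/\Lambda)$ per sample.
Equation~(\ref{HM}) now yields
\[
\limsup_{\Lambda\to\infty}\ \frac\Lambda{\log^2\Lambda}\,\limsup_nC_n
\le\frac1{4(1-2\kappa)}+\frac{400\alpha}\kappa .
\]
Letting $\alpha\to0$ and then $\kappa\to0$ completes the proof of
Theorem~\ref{main}. \hfill$\square$

\section{Conclusions}

We have found the leading behavior of the capacity of a long, sharply
band-limited fiber with a white XPM potential, bounded dispersion and
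fixed signal to noise ratio. The capacity decays as
$\log^2(\eta L)/(4\eta L)$ rather than exponentially. In this limit it is
expressed through the two-particle Green's function alone, by
Eq.~(\ref{heur}), and incoherent communication attains it. Neither the
dispersion map nor the signal to noise ratio enters the leading term.

The scale $1/L$ comes from the sharp band edges, and we make no claim
about a field that is free to spread in frequency. The theorem requires
$P/N=\Lambda^{o(1)}$. It therefore does not cover the high power limit of
a fixed fiber, or a link of fixed power whose total noise grows in
proportion to its length. The coupling also relies upon linear propagation
within the sub-band, and the effect of self-phase modulation remains open.

\appendix
\section{Calculations with the Poisson Kernel}

Let $1\le y\le y'\le n$. The two formulas for $p_y$ give
$p_y*p_{y'}=p_{y+y'}$ and
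\begin{equation}
p_y(t)\asymp\frac y{y^2+|t|^2},\qquad
\frac y{y'}\le\frac{p_y}{p_{y'}}\le\frac{y'}y,\qquad
p_y(t+t')\le K\Big(1+\frac{|t'|^2}{y^2}\Big)p_y(t).
\label{A1}
\end{equation}
A derivative of $p_y$ of total order $j\le2$ in $t$ and $y$ is at most
$Ky^{-j}p_y$ in modulus. Also $s^2\le Kp_1$.

A filter $\psi\in C^6[-1,1]$ can be cut off smoothly outside the band. It
then acts on ${\cal H}$ by convolution with a kernel bounded by
$K\|\psi\|_{C^6}(1+|t|)^{-6}$. Hence
\begin{equation}
|\psi(\nu)f(t)|^2\le K\|\psi\|^2_{C^6}
\int_{\mathbb R}\frac{|f(t-t')|^2}{(1+|t'|)^6}\,dt' .
\label{A2}
\end{equation}
By Eq.~(\ref{A1}), the filter multiplies each of $u_y(f)$, $\sup w|f|^2$
and $\sup|f|^2/w$ by at most $K\|\psi\|_{C^6}^2$. Taking $\psi=1$ gives
$\sum_\G w|f|^2\le Ku_y(f)$.

The part of $wf$ outside the band depends upon only two numbers. This is
an instance of Kronecker's theorem on Hankel operators~\cite{Pel}, and can
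be checked directly. For $t_0=0$, multiplying Fourier series gives
\[
(1-\Pi)(wf)=c\,\langle\phi_+,f\rangle+\bar c\,\langle\phi_-,f\rangle,
\qquad c(t)=\frac1n\sum_{\nu>1/2}e^{-y(\nu-1/2)+2\pi i\nu t}.
\]
Summing geometric series gives $|c|^2=w/(2n\sinh(y/n))$ and
$|\phi_\pm|\le2|c|$. Moreover, $c$ and $\bar c$ are orthogonal, and
$\|wf\|^2\le Ku_y(f)/y$. For every $t_0$ we conclude that
\begin{equation}
|(1-\Pi)(wf)|^2\le w\,b_y(f)/y,\qquad|\phi_\pm|^2\le2w/y,\qquad
b_y(f)\le Ku_y(f).
\label{A3}
\end{equation}

By Poisson summation, the sum of $w\bar fg$ over either grid is its
integral plus the terms $\pm\int w\bar fg\,e^{-2\pi ijt}dt$, with $j$ a
nonzero integer. For $j\ge1$, such a term factors in the same way. Its
modulus is
$e^{-y(j-1)}|\langle\phi_-,f\rangle\langle\phi_+,g\rangle|$. For $j\le-1$
the two edges are exchanged. Thus
\begin{equation}
\Big|\sum_{\rm grid}w\bar fg-\int w\bar fg\Big|\le K\sqrt{b_y(f)b_y(g)}.
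\label{A4}
\end{equation}
For the average of the two grids the odd $j$ cancel, and the bound gains a
factor $e^{-y}$. As $b_y(\bar f)=b_y(f)$, the same estimates hold for
$wfg$.

It remains to prove Eq.~(\ref{obsbounds}). The first inequality follows
from the bounds on the derivatives of $w$, the bound
$u_y(\nu f)\le Ku_y(f)$, and the identity
$i[\nu^2,J_w]=(\nu J_{\partial_tw}+J_{\partial_tw}\nu)/2\pi$. For the
second, Cauchy--Schwarz gives
\[
|T_{\partial_tw}f(t)|^2\le Ky^{-2}(s^2*w)(t)\,u_y(f)
\le Ky^{-2}w(t)\,u_y(f).
\]
By Eq.~(\ref{A2}), $J_wf$ obeys the same bound. Since
$\Gamma f=\tilde\beta J_wf-(1-\Pi)(wf)$, Eq.~(\ref{A3}) completes the
proof.

\begin{thebibliography}{99}
\bibitem{MS} P.~P. Mitra and J.~B. Stark, Nature {\bf 411}, 1027 (2001);
arXiv:physics/0011016.
\bibitem{GLMW} A.~G. Green, P.~B. Littlewood, P.~P. Mitra and L.~G.~L.
Wegener, Phys. Rev. E {\bf 66}, 046627 (2002); arXiv:physics/0210062.
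\bibitem{KYK} G. Kramer, M.~I. Yousefi and F.~R. Kschischang,
arXiv:1503.07652; M.~I. Yousefi, G. Kramer and F.~R. Kschischang,
arXiv:1502.06455.
\bibitem{SF} M. Secondini and E. Forestieri, J. Lightwave Technol.
{\bf 35}, 893 (2017).
\bibitem{Kak} H. Kakavand, arXiv:cs/0511104.
\bibitem{SY} M. Sefidgaran and M. Yousefi, arXiv:2011.11341.
\bibitem{Mec} A. Mecozzi and M. Shtaif, arXiv:1711.01888.
\bibitem{Ken} W.~S. Kendall, Ann. Probab. {\bf 35}, 935 (2007).
\bibitem{FP} C. Foias and G. Prodi, Rend. Sem. Mat. Univ. Padova {\bf 39},
1 (1967).
\bibitem{Nash} J. Nash, Amer. J. Math. {\bf 80}, 931 (1958).
\bibitem{PW} Y. Polyanskiy and Y. Wu, IEEE Trans. Inf. Theory {\bf 62}, 35
(2016); arXiv:1405.3629.
\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov, Uspekhi Mat. Nauk
{\bf 14}, no.~2, 3 (1959).
\bibitem{CT} T.~M. Cover and J.~A. Thomas, {\it Elements of Information
Theory} (Wiley, New York, 1991).
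\bibitem{Pel} V.~V. Peller, {\it Hankel Operators and Their Applications}
(Springer, New York, 2003).
\end{thebibliography}

\end{document}
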